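# Limits of Gaussian Surrogates in Distributed Black-box Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far distributed optimisation with Gaussian interpolants of fixed width can be improved by redesigning the infill strategy. One local cost carries an arbitrarily small smooth random perturbation. Any adaptive strategy is allowed, provided the $k$th sample keeps a distance $\exp(-o(k^{1/n}))$ from the earlier ones, where $n$ is the dimension. Almost surely, the following holds for all large $K$. If more than a fraction $60\rho/r$ of the first $K$ samples lie within $\rho$ of a point at distance $r$ from the boundary, then one of the first $K$ surrogates has size at least $\exp(cK^{1/n})$. This fraction is optimal up to an absolute constant in every dimension. For a strongly convex total cost with an interior minimiser, either the cumulative regret is therefore linear or the surrogates grow exponentially. For such costs, we also show that no admissible schedule of the distance-based infill rule makes all the surrogates converge uniformly to the true functions. In dimension one, with a common width, the decision sequence almost surely fails to converge under any given schedule.

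*Key words:* Distributed algorithms, black-box functions, surrogate models, radial basis functions, lower bounds.

## 1 Introduction

When the cost functions of a multi-agent system are expensive to evaluate, the agents can optimise cheap interpolants in their place. Li, Dong, Liang and Ding [1] developed such a framework for smooth and strongly convex costs. Each agent maintains a Gaussian radial basis function (RBF) interpolant. The network minimises the sum of these surrogates while keeping a scheduled distance from earlier samples, following the infill rule of Regis and Shoemaker [2]. Corollary 1 of [1] asserts that the decisions converge to the optimum, on the ground that the surrogates converge to the true costs.

Convergence of Gaussian interpolation is known under much stronger hypotheses. Madych and Nelson [3] proved it for the native space of the kernel, which consists of entire functions. In one dimension, Yarotsky [4] proved it for arbitrary nodes when the function is analytic in a large complex domain. He also showed that expected improvement can miss the minimum of a smooth function [5].

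On the negative side, Platte and Driscoll [6] analysed the Runge phenomenon for univariate Gaussians with equispaced centres. The impossibility theorems in [7, 8] show that exponentially accurate univariate approximation is unstable unless the nodes cluster at the endpoints. In several variables, Ehring, Vogel and Haasdonk [9] computed Lebesgue constants for quasi-uniform nodes in a square and raised the question of non-convergence. Karvonen and Oates [10] established overconfidence and ill-conditioning of the Gaussian kernel.

These results leave open whether a well-designed adaptive strategy can concentrate its evaluations near the optimum while keeping the surrogates accurate. There are three difficulties. Firstly, the nodes depend on the cost, so a large Lebesgue constant does not directly produce a bad cost. Secondly, multivariate nodes may lie on or near algebraic varieties, so their number does not determine the degree of the interpolant. Finally, the strategy may place some of its samples solely to stabilise the rest.

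In this work, we assign a degree to each individual sample and compare dimensions across all degrees. The contributions are as follows.

1. Unless the interpolation is exponentially unstable, at most a fraction $60\rho/r$ of the nodes lie within $\rho$ of a point at distance $r$ from the boundary (Theorem 1). This fraction is independent of the dimension and the width, and its order is optimal.
2. For randomly perturbed costs and subexponentially separated samples, the instability occurs in the actual run. With a strongly convex cost and an interior minimiser, every such strategy has linear regret or exponentially large surrogates (Corollary 1).
3. Under the same hypotheses, no schedule of the distance-based rule makes all the surrogates converge to the costs. A constant schedule makes them grow exponentially (Theorems 2 and 3).
4. In dimension one with a common width, convergence of the decisions forces the data near the limit to come from an analytic function (Theorem 4). Corollary 1 of [1] therefore fails, even on the numerical example of that paper.

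To our knowledge, Theorem 1 is the first such density restriction for Gaussian interpolation at arbitrary multivariate nodes. Obtaining density conditions by counting dimensions goes back to Landau [11]. The boundary argument in Theorem 2 uses the endpoint growth of polynomials, as in [7, 8].

Section 2 collects the background and Section 3 states the model. The results are proved in Section 4, two examples are given in Section 5, and Section 6 concludes.

*Notation:* $|x|$ is the Euclidean norm, $B(z,r)$ is a closed ball, and $\|v\|_\Omega=\max_\Omega|v|$. The cardinality of a finite set $A$ is $|A|$. Positive constants $c,C$ may change from line to line, and never depend on the number of samples or on polynomial degrees.

## 2 Preliminaries

Throughout, $\Omega\subset\mathbb R^n$ is compact and convex with nonempty interior.

### 2.1 Gaussian Interpolation

Fix $\theta>0$ and distinct points $x_1,x_2,\ldots\in\Omega$, and write $X_k=\{x_1,\dots,x_k\}$. The interpolant $s_k$ of $f$ is the unique element of $\operatorname{span}\{e^{-\theta|x-x_j|^2}:j\le k\}$ that agrees with $f$ on $X_k$. The Newton function $L_k$ is the element of this span that vanishes on $X_{k-1}$ and equals $1$ at $x_k$ [12]. With $s_0=0$,

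$$s_k-s_{k-1}=e_kL_k,\qquad e_k=f(x_k)-s_{k-1}(x_k).\tag{1}$$

Instability will be measured by

$$\Lambda_K=\max_{k\le K}\|L_k\|_\Omega\ge1 .$$

For any choice of origin, the native space $\mathcal H$ consists of the functions [13]

$$v=e^{-\theta|x|^2}\sum_\beta a_\beta x^\beta,\qquad \|v\|_{\mathcal H}^2=\sum_\beta \frac{\beta!\,a_\beta^2}{(2\theta)^{|\beta|}}<\infty ,$$

where $\beta$ runs over multi-indices and $|\beta|$ is the total degree. By the reproducing property, the $L_k$ are orthogonal and $\|L_k\|_{\mathcal H}\ge1$. Moreover, every $v\in\mathcal H$ satisfies

$$v=\sum_{k\le K}\frac{\langle v,L_k\rangle}{\|L_k\|_{\mathcal H}^2}L_k\quad\text{on }X_K.\tag{2}$$

For real $D\ge1$, let $\Pi_D=\{e^{-\theta|x|^2}p:\deg p\le D\}$. Let $P_D$ be the orthogonal projection onto $\Pi_D$, and put $w(D)=D^{D/2}$. Then

$$\|v-P_Dv\|_\Omega\le \frac{C^D}{w(D)}\|v\|_{\mathcal H}\quad(v\in\mathcal H),\tag{3}$$

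$$\|v\|_{\mathcal H}\le C^Dw(D)\|v\|_\Omega\quad(v\in\Pi_D).\tag{4}$$

For (3), Cauchy–Schwarz bounds the squared error at $x$ by $\|v\|_{\mathcal H}^2\sum_{j>D}(2\theta|x|^2)^j/j!$. For (4), we have $\beta!\le D^D$, and the coefficients of a polynomial of degree at most $D$ are bounded by $C^D$ times its maximum on $\Omega$.

### 2.2 Mathematical Background

Let $p$ be a polynomial of degree at most $D$. The first two facts below follow by restricting the inequalities of Chebyshev and V. Markov [14] to lines. The third is from [3].

- **(P1)** If $R\ge h$, then $\|p\|_{B(z,R)}\le(2R/h)^D\|p\|_{B(z,h)}$.
- **(P2)** The homogeneous part $p_j$ of degree $j$ satisfies $|p_j(x)|\le\|p\|_{B(0,r)}(D|x|/r)^j/j!$ for all $x$.
- **(P3)** There is a constant $C_n$ with the following property. If a cube $Q$ is divided into $\ell^n$ equal subcubes with $\ell\ge C_n(D+1)$, and $Y$ meets every subcube, then $\|p\|_Q\le C_n^{D+1}\max_Y|p|$.

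The next lemma is used only in Sections 4.4 and 5. Its starting point, the Harish-Chandra–Itzykson–Zuber formula, was applied to Gaussian interpolation in [4, 15].

**Lemma 1** *Let $\lambda_1,\dots,\lambda_k$ be distinct and let $y_1,\dots,y_{k-1}$ be distinct, all in a fixed bounded interval $I$. The elements of $\operatorname{span}\{e^{\lambda_jx}\}$ that vanish at all the $y_i$ are the multiples of*

$$\prod_{i<k}(x-y_i)\int e^{\lambda x}\,d\nu(\lambda),$$

*where $\nu$ is a probability measure on $I$. Moreover, $\int|\lambda-\bar\lambda|\,d\nu\le Ck^{-1/2}$, where $\bar\lambda=k^{-1}\sum_j\lambda_j$.*

**Proof:** Put $y_k=x$. The formula states that $\det[e^{y_i\lambda_j}]$ is a positive constant times the Vandermonde determinants of $(y_i)$ and $(\lambda_j)$ times

$$\mathbb E\exp\sum_{i,j}y_i\lambda_j|U_{ij}|^2,$$

where $U$ is a Haar unitary matrix. The determinant is thus nonzero at distinct real points, so the space in question is one-dimensional. The representation follows, with $\nu$ the law of $Z=\sum_j\lambda_j|U_{kj}|^2$ under the weight $e^G/\mathbb Ee^G$, where $G=\sum_{i<k,\,j}y_i\lambda_j|U_{ij}|^2$.

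A function of $U$ that is $L$-Lipschitz in the Hilbert–Schmidt norm exceeds its mean by $t$ with probability at most $e^{-kt^2/(12L^2)}$ [16]. Here $Z$ is $C$-Lipschitz with mean $\bar\lambda$, and $G$ is $C\sqrt k$-Lipschitz. Hence $\operatorname{Var}Z\le C/k$, and the weight has a bounded second moment. Cauchy–Schwarz gives the last claim. ■

## 3 Problem Formulation

A network of $N$ agents minimises $F=\sum_if_i$ over $\Omega$, where the $f_i$ are differentiable. The agents evaluate their costs at common distinct points $x_1,x_2,\dots$, starting with a finite initial design. Agent $i$ forms the interpolant $\hat f_i^k$ on $X_k$, using its own fixed width parameter $\theta_i$.

Let $D_k=\max_{x\in\Omega}\operatorname{dist}(x,X_k)$. Given a schedule $\gamma_k\in(0,1]$, the distance-based rule, which is problem (29) of [1] with local sets equal to $\Omega$, selects

$$x_{k+1}\in\arg\min\Big\{\sum_i\hat f_i^k(x):x\in\Omega,\ \operatorname{dist}(x,X_k)\ge\gamma_kD_k\Big\}.\tag{5}$$

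We grant the network exact arithmetic, exact consensus and a global solution of (5). Several results hold for far more general rules.

**Assumption 1** *The costs $f_2,\dots,f_N$ are deterministic, and $f_1=g+\varepsilon\xi$ with $g$ deterministic and $\varepsilon>0$. Here $\xi$ is the centred stationary Gaussian field with spectral density $(1+|\omega|^2)^{-m}$, for an integer $m>n/2+2$. Each sample is a measurable function of the earlier evaluations and of randomness independent of $\xi$.*

**Assumption 2** *The samples satisfy $\operatorname{dist}(x_{k+1},X_k)\ge\exp(-o(k^{1/n}))$.*

**Remark 1** The paths of $\xi$ are $C^j$ for every integer $j<m-n/2$. If $g$ is smooth and strongly convex, then so is $f_1$, with probability tending to one as $\varepsilon\to0$. For each given rule, our almost sure statements therefore yield costs admissible in [1] that are arbitrarily close to any prescribed admissible costs.

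**Remark 2** A volume comparison gives $D_k\ge ck^{-1/n}$. Thus (5) implies Assumption 2 whenever $\log(1/\gamma_k)=o(k^{1/n})$. This includes the positive constant schedules and the schedules $1/(ck+1)$ proposed in [1].

## 4 Main Results

We first show that large Newton functions produce large surrogates. We then show that concentrated and uniform sampling both produce large Newton functions. Until Section 4.4, $s_k$, $L_k$ and $\Lambda_K$ refer to agent 1, and

$$M_K=\max_{k\le K}\|\hat f_1^k\|_\Omega .$$

### 4.1 Surrogate Growth and Degrees of Samples

The reproducing kernel space of $\varepsilon\xi$ is $H^m(\mathbb R^n)$, which we equip with the corresponding norm. Define

$$\sigma_k=\sup\{v(x_k):\|v\|_{H^m}\le1,\ v=0\text{ on }X_{k-1}\}.\tag{6}$$

**Lemma 2** *Under Assumption 1, almost surely $e_k\ne0$ for all $k$, and $|e_k|\ge\sigma_k/k^2$ for all large $k$. If Assumption 2 also holds, then almost surely*

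$$M_K\ge \Lambda_K\exp(-o(K^{1/n})).$$

**Proof:** Adaptive sampling obeys the usual Gaussian conditioning formulas [17]. Given the past, $e_k$ is therefore Gaussian with standard deviation $\sigma_k>0$. Whatever its mean, $\mathbb P(|e_k|<\sigma_k/k^2)\le k^{-2}$. The Borel–Cantelli lemma proves the first assertion.

A rescaled bump function in (6) gives $\sigma_k\ge c\min\{1,\operatorname{dist}(x_k,X_{k-1})\}^m$. By (1), $|e_k|\,\|L_k\|_\Omega\le2M_K$ for $k\le K$. The second assertion follows. ■

Theorems 1 and 2 below are deterministic. Both are proved by contradiction, starting from a sequence of ordered node sets with

$$K\to\infty,\qquad \log\Lambda_K=o(d),\qquad d=K^{1/n}.\tag{7}$$

Define the *degree* $\delta_k\ge1$ of the $k$th sample by $w(\delta_k)=\|L_k\|_{\mathcal H}$, and put

$$A(\delta)=\{k\le K:\delta_k\le\delta\}.$$

We consider only $\delta\ge c_0d$, with $c_0>0$ fixed, so that $K\Lambda_K=e^{o(\delta)}$. A quantity is called *negligible* if it is $O(e^{-c\delta\log\delta})$, uniformly in this range. Multiplication by $e^{O(\delta)}$ preserves this property.

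For an index set $I\subset\{1,\dots,K\}$, let $T_I=[L_k(x_j)]_{k,j\in I}$.

**Lemma 3** *Assume (7), and fix $\eta>0$.*

*(a) If $k\in A(\delta)$, then $\|L_k-P_{(1+\eta)\delta}L_k\|_\Omega$ is negligible.*

*(b) If $v\in\Pi_\delta$ and $\|v\|_\Omega\le1$, then the terms of (2) with $k\notin A((1+\eta)\delta)$ have a negligible sum.*

*(c) For every $I$ and $u>0$, there is a subspace $W_I\subset\mathbb R^I$ of codimension at most $K\log(K\Lambda_K)/u$ on which $|\mu|\le e^u|T_I\mu|$. The same holds for the transpose of $T_I$.*

**Proof:** We have $w((1+\eta)\delta)/w(\delta)\ge\delta^{\eta\delta/2}$, so (a) follows from (3). By (4), the sum in (b) is at most $K\Lambda_KC^\delta w(\delta)/w((1+\eta)\delta)$.

The matrix $T_I$ is triangular with unit diagonal. Its singular values thus have product one, and each is at most $K\Lambda_K$. At most $K\log(K\Lambda_K)/u$ of them can be smaller than $e^{-u}$, which proves (c). ■

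### 4.2 The Limit of Exploitation

**Theorem 1** *Let $B(z,r)\subset\Omega$ and $\rho>0$. There are $c,K_0>0$ with the following property. For any $K\ge K_0$ distinct points of $\Omega$, in any order,*

$$|X_K\cap B(z,\rho)|>\frac{60\rho}{r}K\quad\Longrightarrow\quad\Lambda_K\ge\exp(cK^{1/n}).$$

**Proof:** Take $z=0$. We may assume $\rho<r/60$. Put

$$a=20\rho/r,\qquad S=\{j\le K:|x_j|\le\rho\}.$$

It suffices to show that (7) implies $\limsup|S|/K<3a$. The key claim is that, for large $K$ and all $\delta\ge c_0d$,

$$|\{k\in S:\delta<\delta_k\le2\delta\}|\le|\{k\le K:\delta<\delta_k\le(1+2a)\delta\}|+\frac{6K\log(K\Lambda_K)}{a\delta}.\tag{8}$$

*Step 1: A functional on the samples.* Suppose that (8) fails. Let $J$ be an even integer in $[a\delta,a\delta+2]$, and set

$$q(x)=(|x|/\rho)^J,\qquad u=a\delta/3,\qquad I=A(\delta)\cup\big(S\cap A(2\delta)\big).$$

Then $q$ is a polynomial, and

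$$|I|>|A((1+2a)\delta)|+2K\log(K\Lambda_K)/u.$$

Identify $\mu\in\mathbb R^I$ with the functional $\mu(v)=\sum_{j\in I}\mu_jv(x_j)$. Counting linear conditions and using Lemma 3(c), we find a unit vector $\mu$ such that

1. $\mu(L_k)=0$ for all $k\in A((1+2a)\delta)$;
2. $\mu\in W_I$;
3. $(q(x_j)\mu_j)_{j\in A(\delta)}\in W_{A(\delta)}$.

Condition 1 and Lemma 3(b) show that

$$\mu(v)\text{ is negligible whenever }v\in\Pi_{(1+3a/2)\delta}\text{ and }\|v\|_\Omega\le e^{O(\delta)}.\tag{9}$$

*Step 2: The functional decays away from the small ball.* Let $k\in A(\delta)$, and apply Lemma 3(a) with $\eta=a/4$. It shows that $qL_k$ differs negligibly on $\Omega$ from a function covered by (9). Hence $\mu(qL_k)$ is negligible.

The indices in $I\setminus A(\delta)$ belong to $S$, where $q\le1$. Therefore

$$\Big|\sum_{j\in A(\delta)}q(x_j)\mu_jL_k(x_j)\Big|\le K\Lambda_K+1\qquad(k\in A(\delta)).$$

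Condition 3 now gives

$$q(x_j)|\mu_j|\le e^{u+o(\delta)}\tag{10}$$

for $j\in A(\delta)$. The same bound is trivial for $j\in S\cap I$, so it holds throughout $I$.

*Step 3: The functional nearly annihilates all of its own Newton functions.* Let $k\in I\subset A(2\delta)$. By Lemma 3(a), $L_k$ differs negligibly on $\Omega$ from $e^{-\theta|x|^2}p$, where $\deg p\le3\delta$ and $\|p\|_\Omega\le C\Lambda_K$.

Let $p_{<J}$ be the sum of the homogeneous parts of $p$ of degree less than $J$, and put $y=3\delta|x|/r$. For every $x\in\Omega$,

$$|p(x)-p_{<J}(x)|\le C\Lambda_K(3\delta+1)\,y^J/J!.\tag{11}$$

If $y\le J$, this follows by summing (P2) over $J\le j\le3\delta$, where $y^j/j!$ is decreasing. If $y>J$, bound $p$ and $p_{<J}$ separately, using $1\le y^j/j!\le y^J/J!$ for $j\le J$.

Furthermore,

$$\frac{y^J}{J!}\le\Big(\frac{3e\delta\rho}{rJ}\Big)^Jq(x)\le\Big(\frac{3e}{20}\Big)^Jq(x)\le e^{-4a\delta/5}q(x).$$

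The quantity $\mu(e^{-\theta|x|^2}p_{<J})$ is negligible by (9). Thus (10) and (11) give

$$|\mu(L_k)|\le e^{u-4a\delta/5+o(\delta)}\qquad(k\in I).$$

By condition 2,

$$1\le e^u|T_I\mu|\le\exp\big((\tfrac23-\tfrac45)a\delta+o(\delta)\big),$$

which is impossible for large $K$. This proves (8).

*Step 4: Averaging over degrees.* Integrate (8) against $d\delta/\delta$ over $[c_0d,\infty)$. On the left, each $k\in S$ with $\delta_k>2c_0d$ contributes $\log2$. On the right, each index contributes at most $\log(1+2a)\le2a$, and the last term contributes $o(K)$ by (7). Hence

$$|S|\le\frac{2a}{\log2}K+|A(2c_0d)|+o(K).\tag{12}$$

Finally, apply Lemma 3(c) to $I=A(2c_0d)$ with $u=d$. By Lemma 3(a), no unit vector of $W_I$ can annihilate $\Pi_{3c_0d}$. Consequently,

$$|A(2c_0d)|\le\dim\Pi_{3c_0d}+o(K)\le(3c_0)^nK+o(K).$$

Since $c_0$ is arbitrary, (12) yields $\limsup|S|/K\le2a/\log2<3a$. ■

**Corollary 1** *Under Assumptions 1 and 2, the following holds almost surely. For every $B(z,r)\subset\Omega$ and $\rho>0$, there is $c>0$ such that, for all large $K$,*

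$$|X_K\cap B(z,\rho)|\le\frac{60\rho}rK\qquad\text{or}\qquad M_K\ge\exp(cK^{1/n}).$$

*If $F$ is $\alpha$-strongly convex and its minimiser $x^*$ is at distance $r>0$ from $\partial\Omega$, then for all large $K$,*

$$\sum_{k\le K}\big(F(x_k)-F(x^*)\big)\ge\frac{\alpha r^2}{57600}K\qquad\text{or}\qquad M_K\ge\exp(cK^{1/n}).$$

**Proof:** Combine Theorem 1 with Lemma 2, whose exceptional event does not depend on $z,r,\rho$. For the second assertion, take $z=x^*$ and $\rho=r/120$. In the first alternative, at least half of the samples have excess cost at least $\alpha\rho^2/2$. ■

**Remark 3** Corollary 1 does not use (5). It applies to every acquisition function and communication protocol that satisfies the two assumptions.

### 4.3 The Limit of Exploration

Spreading the samples evenly avoids the concentration in Theorem 1, but it leaves too few of them near the boundary.

**Theorem 2** *Suppose that $\Omega$ lies in a ball whose boundary contains a point $y\in\Omega$. Fix a neighbourhood $U$ of $y$, a cube $Q\subset\Omega$ and $b\ge1$. There are $c,K_0>0$ such that $\Lambda_K\ge\exp(cK^{1/n})$ whenever $K\ge K_0$ and*

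*(i) every point of $Q$ is within $bK^{-1/n}$ of $X_K$;*

*(ii) distinct points of $X_K\cap U$ are at least $b^{-1}K^{-1/n}$ apart.*

**Proof:** Suppose that (7) holds together with (i) and (ii). Choose coordinates so that $y=0$ and the first coordinate $x^{(1)}$ points towards the centre of the enclosing ball.

*Step 1: Many samples have low degree.* Let $\delta=c_0d$ with $c_0$ small. By (i), (P3) and (P1),

$$\|v\|_\Omega\le C^\delta\max_{X_K}|v|\qquad(v\in\Pi_\delta).$$

By Lemma 3(b), no nonzero $v\in\Pi_\delta$ can then be orthogonal to every $L_k$ with $k\in A((1+\eta)\delta)$. For each fixed $\eta>0$ and large $K$, it follows that

$$|A((1+\eta)\delta)|\ge\dim\Pi_\delta .\tag{13}$$

*Step 2: Many functions are nearly invisible on the samples.* The constants in this step do not depend on the small parameter $h>0$. The cap $\Omega_h=\{x\in\Omega:x^{(1)}\le h\}$ lies in a box of size $h\times(C\sqrt h)^{n-1}$, and it lies in $U$ for small $h$. By (ii), it contains at most $Ch^{(n+1)/2}K$ samples when $K$ is large.

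Let $R=\operatorname{diam}\Omega$. Define $q(x)$ by evaluating the Chebyshev polynomial of degree $\lfloor\delta/2\rfloor$ at $1+(h-x^{(1)})/R$. Then

$$|q|\le1\ \text{ on }\Omega\setminus\Omega_h,\qquad q\ge\tfrac12e^{c\delta\sqrt h}\ \text{ on }\Omega_{h/2}.$$

By convexity, $\Omega_{h/2}$ contains a ball of radius $ch$. Hence (P1) gives $\|p\|_\Omega\le(C/h)^{\deg p}\|p\|_{\Omega_{h/2}}$ for every polynomial $p$.

Consider the functions

$$v=e^{-\theta|x|^2}qp,\qquad \deg p\le c'\delta\sqrt h/\log(1/h).$$

If $c'$ is small, they belong to $\Pi_\delta$ and satisfy $|v|\le Ce^{-c\delta\sqrt h}\|v\|_\Omega$ on $\Omega\setminus\Omega_h$. Those that also vanish at every sample in $\Omega_h$ form a space $E$ with

$$\dim E\ge\Big(\frac{c\,h^{n/2}}{\log^n(1/h)}-Ch^{(n+1)/2}\Big)K .$$

Fixing $h$ sufficiently small, we obtain $\kappa>0$ such that, for large $K$,

$$\dim E\ge\kappa K,\qquad\max_{X_K}|v|\le e^{-\kappa\delta}\|v\|_\Omega\quad(v\in E).\tag{14}$$

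*Step 3: Comparing dimensions.* Let $I=A((1+\eta)\delta)$. Apply Lemma 3(c) to the transpose of $T_I$ with $u=\kappa\delta/2$. This gives a subspace $W\subset\mathbb R^I$ of codimension $o(K)$. For $\mu\in W$, put

$$v_\mu=P_{(1+2\eta)\delta}\sum_{k\in I}\mu_kL_k .$$

By Lemma 3(a),

$$\max_{X_K}|v_\mu|\ge e^{-\kappa\delta/2-o(\delta)}|\mu|,\qquad\|v_\mu\|_\Omega\le e^{o(\delta)}|\mu|.$$

Thus $\mu\mapsto v_\mu$ is injective on $W$, and by (14) its image meets $E$ only at zero. Together with (13), this yields

$$\dim\Pi_\delta+\kappa K-o(K)\le\dim\Pi_{(1+2\eta)\delta}\le\dim\Pi_\delta+C\eta K+o(K).$$

Since $\kappa$ does not depend on $\eta$, a small $\eta$ gives a contradiction. ■

We now apply both obstructions to the distance-based rule.

**Theorem 3** *Let Assumption 1 hold, and let the samples follow (5) with $\log(1/\gamma_k)=o(k^{1/n})$. Almost surely:*

*(a) If $\inf_k\gamma_k>0$, then $M_K\ge\exp(cK^{1/n})$ for all large $K$.*

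*(b) If $F$ is $\alpha$-strongly convex and its minimiser $x^*$ is at distance $r>0$ from $\partial\Omega$, then*

$$\limsup_{k\to\infty}\sum_i\|\hat f_i^k-f_i\|_\Omega\ge\frac{\alpha r^2}{115200}.$$

**Proof:** (a) The fill distance $D_k$ is non-increasing, so $X_K$ is $cD_K$-separated. Packing and covering bounds give $cK^{-1/n}\le D_K\le CK^{-1/n}$. Apply Theorem 2, with $y$ a point of $\Omega$ farthest from the origin, and then Lemma 2.

(b) Put $\rho=r/120$ and $\tau=\alpha\rho^2/8$. Suppose that the sum of errors is at most $\tau$ for all $k\ge k_0$, where $k_0$ exceeds the size of the initial design. Then $M_K$ is bounded, and Lemma 2 gives (7).

Call a sample *outer* if it lies outside $B(x^*,\rho)$. By Theorem 1, at least $K/2$ of the first $K$ samples are outer when $K$ is large.

Choose a cube $Q\subset\Omega$ on which $F<F(x^*)+2\tau$. Let $x_{k+1}$ be outer, with $k\ge k_0$. Then $F(x_{k+1})\ge F(x^*)+4\tau$, so the total surrogate is strictly smaller on $Q$ than at $x_{k+1}$. Every $x\in Q$ must therefore be infeasible in (5), which means

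$$\operatorname{dist}(x,X_k)<\gamma_kD_k\le\operatorname{dist}(x_{k+1},X_k).$$

Let $h_K$ be the smallest value of the right-hand side over these $k<K$. Balls of radius $h_K$ about $X_K$ cover $Q$, so $h_K\ge cK^{-1/n}$. At least $K/2-k_0$ samples are $h_K$-separated, so $h_K\le CK^{-1/n}$. Conditions (i) and (ii) of Theorem 2 thus hold for large $K$, with $U=\mathbb R^n\setminus B(x^*,\rho)$.

Let $y$ maximise $F$ on $\Omega$. Strong convexity gives

$$\nabla F(y)^T(x-y)+\tfrac\alpha2|x-y|^2\le0\qquad(x\in\Omega).$$

Hence $\Omega$ lies in a ball with $y$ on its boundary, and in particular $y\in\partial\Omega\subset U$. Theorem 2 now contradicts (7). ■

**Remark 4** Part (a) uses only the distance constraint. It therefore gives divergence for smooth, though non-explicit, functions along every nested quasi-uniform sequence, the setting considered in [9]. There is no conflict with the error estimate (26) of [1], because that expression bounds the error only for functions in $\mathcal H$.

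### 4.4 The Decision Sequence in Dimension One

Now let $n=1$, and let all agents use the same $\theta$. The total surrogate $s_k=\sum_i\hat f_i^k$ is then the interpolant of $F$. We require only that, for some constant $b\ge0$ and all $k$ after the initial design,

$$s_k(x_{k+1})\le s_k(x)+b\quad\text{whenever }x\in\Omega,\ \operatorname{dist}(x,X_k)\ge\operatorname{dist}(x_{k+1},X_k).\tag{15}$$

Rule (5) satisfies this for every schedule. So does global minimisation of $s_k$ plus a uniformly bounded penalty, as in (35) of [1]. Assumption 2 is not needed.

**Theorem 4** *Let $n=1$, let the width be common, and suppose that the distinct samples satisfy (15).*

*(a) Suppose that $x_k\to x_\infty$, and let $z\ne x_\infty$ be a sample in the interior of $\Omega$. Then $s_k$ converges locally uniformly in the complex disc $|x-x_\infty|<|z-x_\infty|$. Its holomorphic limit agrees with $F$ at all samples in that disc.*

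*(b) Under Assumption 1, the sequence $(x_k)$ almost surely does not converge.*

**Proof:** (a) We may take $x_\infty=0$ and $z>0$. Given $0<R<z$, choose $R<p<z<p'$ in $\Omega$ such that $z$ is the only sample in $[p,p']$. Lemma 1 with $\lambda_j=2\theta x_j$ gives

$$L_k(x)=c_ke^{-\theta x^2}\varphi_k(x)\prod_{j<k}(x-x_j),$$

where $c_k\neq0$ and $\varphi_k\to1$ locally uniformly in $\mathbb C$. Since $x_j\to0$, there is $\vartheta<1$ such that

$$\max_{x\in\mathbb C,\,|x|\le R}|L_k(x)|\le C\vartheta^k|L_k(p)|.\tag{16}$$

For large $k$, the values $L_k(p)$ and $L_k(p')$ have opposite signs. The ratio $t_k=|L_k(p')/L_k(p)|$ is eventually increasing, because $t_{k+1}/t_k\to p'/p>1$. Also, (15) eventually applies at both $p$ and $p'$. Fix $k_0$ from which these three statements hold, and put

$$m_k=1+b+\max_{j\le k}|s_j(x_{j+1})|.$$

For $k_0\le j\le k$, both brackets in

$$V_j=\big(s_j(p)+m_k\big)+\big(s_j(p')+m_k\big)/t_j$$

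are nonnegative. Since $L_j(p)+L_j(p')/t_j=0$, replacing $s_j$ by $s_{j-1}$ does not change $V_j$. As $t_j\ge t_{j-1}$, we obtain $V_j\le V_{j-1}$ for $j>k_0$. Therefore $|s_j(p)|\le Cm_k$ for $j\le k$, and (1) gives

$$|e_kL_k(p)|\le Cm_k.\tag{17}$$

All but finitely many samples lie in $[-R,R]$. Hence (1), (16) and (17) imply

$$m_k\le C+C\sum_{j\le k}\vartheta^jm_j .$$

Choose $j_0$ with $C\sum_{j>j_0}\vartheta^j\le1/2$. Since $m_k$ is non-decreasing, $m_k\le C'+m_k/2$, so $m_k$ is bounded. By (16) and (17), the series $\sum e_kL_k$ converges uniformly on $|x|\le R$. This proves (a).

(b) Suppose that $(x_k)$ converges. A suitable $z$ exists because the samples are distinct, so we may use the notation of (a). Let $\chi$ be a smooth cutoff, supported in $(-R/2,R/2)$ and equal to one near zero.

For large $k$, the function $\chi L_k$ vanishes on $X_{k-1}$ and equals one at $x_k$. By (6), Cauchy's estimates, (16) and (17),

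$$|e_k|/\sigma_k\le|e_k|\,\|\chi L_k\|_{H^m}\le C\vartheta^k .$$

The first assertion of Lemma 2 holds for the residuals of $F$ by the same proof. This event therefore has probability zero. ■

## 5 Examples

### 5.1 Sampling on a Diameter

The order $\rho/r$ in Theorem 1 and Corollary 1 cannot be improved in any dimension. Let $\Omega=B(0,1)$ and $x_k=(t_k,0,\dots,0)$, where $(t_k)$ is a Leja sequence. That is, $t_{k+1}$ maximises $\prod_{j\le k}|t-t_j|$ over $[-1,1]$.

Markov's inequality gives $\operatorname{dist}(x_{k+1},X_k)\ge k^{-2}$, so Assumption 2 holds. Leja points have the arcsine limit distribution [18], and their polynomial Lebesgue constants grow at most polynomially [19].

By Lemma 1, each univariate Gaussian Lagrange function is bounded in modulus on $[-1,1]$ by a constant times that of the corresponding polynomial one. The interpolant on $\Omega$ is the univariate interpolant multiplied by a Gaussian in the other coordinates. Thus $\Lambda_K$ and $M_K$ grow at most polynomially for every bounded cost, while

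$$\frac{|X_K\cap B(0,\rho)|}{K}\longrightarrow\frac2\pi\arcsin\rho\ge\frac{2\rho}\pi\qquad(0<\rho<1).$$

The constant $60$ therefore cannot be replaced by any number below $2/\pi$, even for small $\rho$.

### 5.2 The Six-agent Example

Section 5.1 of [1] takes $\Omega=[-10,10]$ and a total cost of the form

$$F(x)=\text{quadratic}+\frac{x^2}{\sqrt{x^2+7}}+\ln(1+x^2).$$

Its initial design contains $-8.7$ and $9.6$. Suppose that a run with a common width satisfies (15) and converges to some $x_\infty$.

By Theorem 4(a) and the identity theorem, $F$ extends holomorphically to the disc centred at $x_\infty$ with radius $|x_\infty|+8.7$. This disc contains the segment from $0$ to $\mathrm i$, along which $F$ is unbounded. This is a contradiction.

Hence no schedule and no common width make the decisions converge on this example, when the sub-problems are solved globally. The twenty-evaluation simulation reported in [1] does not test this asymptotic statement.

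## 6 Conclusion

This paper has determined, up to an absolute constant, how strongly evaluations can concentrate near an interior point before Gaussian interpolation of fixed width becomes exponentially unstable. For randomly perturbed strongly convex costs with an interior minimiser, every subexponentially separated strategy has linear regret or exponentially large surrogates. Under the same hypotheses, no schedule of the distance-based rule makes all the surrogates converge to the costs.

The results are asymptotic, and for $n\ge2$ we have not decided in general which alternative of Corollary 1 occurs under rule (5). They also do not preclude convergence of the best value found, which follows from density of the samples alone [2]. Within our assumptions, obtaining both sublinear regret and bounded surrogates requires changing the surrogate itself.

## References

[1] Z. Li, Z. Dong, Z. Liang, and Z. Ding, "Surrogate-based distributed optimisation for expensive black-box functions," *Automatica*, vol. 125, 109407, 2021.

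[2] R. G. Regis and C. A. Shoemaker, "Constrained global optimization of expensive black box functions using radial basis functions," *Journal of Global Optimization*, vol. 31, 2005.

[3] W. R. Madych and S. A. Nelson, "Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation," *Journal of Approximation Theory*, vol. 70, 1992.

[4] D. Yarotsky, "Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes," *Journal of Approximation Theory*, vol. 166, 2013.

[5] D. Yarotsky, "Examples of inconsistency in optimization by expected improvement," *Journal of Global Optimization*, vol. 56, 2013.

[6] R. B. Platte and T. A. Driscoll, "Polynomials and potential theory for Gaussian radial basis function interpolation," *SIAM Journal on Numerical Analysis*, vol. 43, 2005.

[7] R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars, "Impossibility of fast stable approximation of analytic functions from equispaced samples," *SIAM Review*, vol. 53, 2011.

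[8] B. Adcock, R. B. Platte, and A. Shadrin, "Optimal sampling rates for approximating analytic functions from pointwise samples," *IMA Journal of Numerical Analysis*, vol. 39, 2019.

[9] T. Ehring, M.-P. Vogel, and B. Haasdonk, "Escaping the native space of Sobolev kernels by interpolation," arXiv:2512.07262, 2025.

[10] T. Karvonen and C. J. Oates, "Why not to use the Gaussian kernel," arXiv:2608.26974, 2026.

[11] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Mathematica*, vol. 117, 1967.

[12] S. Müller and R. Schaback, "A Newton basis for kernel spaces," *Journal of Approximation Theory*, vol. 161, 2009.

[13] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Transactions on Information Theory*, vol. 52, 2006.

[14] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

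[15] L. Bos and S. De Marchi, "On optimal points for interpolation by univariate exponential functions," *Dolomites Research Notes on Approximation*, vol. 4, 2011.

[16] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electronic Communications in Probability*, vol. 18, 2013.

[17] J. Bect, F. Bachoc, and D. Ginsbourger, "A supermartingale approach to Gaussian process based sequential design of experiments," *Bernoulli*, vol. 25, 2019.

[18] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[19] V. Andrievskii and F. Nazarov, "A simple upper bound for Lebesgue function associated with Leja points on the real line," *Journal of Approximation Theory*, vol. 275, 2022.
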